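# WELL CONDITIONED BASES FOR SUCCESSIVE LINEAR PROGRAMMING BY PERTURBING COSTS AND BOUNDS

Claude

*Autonomous unpublished manuscript*

The method of Fletcher and Sainz de la Maza solves an LP over a box and then takes a Newton-like step, for which its authors suggest reusing the factors of the LP. The conditioning of these factors is examined. They can destroy superlinear convergence at a nondegenerate solution, and they can remain exponentially ill conditioned when either the costs or the sides of the box are perturbed at random. When both are perturbed, with suitable distributions and relative sizes $\varepsilon\le1$ and $\eta\le\frac12$, the null space matrix has mean square Frobenius norm $O(n^2\log n/(\varepsilon\eta))$. The constraints are arbitrary and are not perturbed. For uniformly distributed cost perturbations, no common density for independent sides improves this order. A similar upper bound holds for the optimal tableau of any feasible LP with bounded variables. An algorithm with one perturbed LP per iteration is given. If it converges to a nondegenerate solution and uses exact reduced Hessians, then almost surely the LP basis is ultimately constant and convergence is two-step superlinear.

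*Key words:* Successive linear programming, trust region method, optimal basis, conditioning, random perturbation, Coleman–Conn method.

## 1. Introduction

This paper concerns the linear algebra of successive linear programming methods for the problem

$$\text{minimize}\quad \phi(x)=f(x)+h(c(x)),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ and $c$ are $C^2$ functions and $h(c)=\max_i h_i^Tc$ is polyhedral. The main example is the $l_1$ exact penalty function of a nonlinear program. With $g=\nabla f$ and $A=\nabla c^T$, an iteration of the method of Fletcher and Sainz de la Maza (1989) begins by solving the LP

$$\text{minimize}\quad l(\delta)=f+g^T\delta+h(c+A^T\delta)\quad\text{subject to}\quad\|\delta\|_\infty\le\rho. \tag{1.2}$$

Let $\bar\delta$ be its solution, let $\bar c=c+A^T\bar\delta$, and let the columns of $D$ be a basis for the subspace parallel to $\partial h(\bar c)$. The columns of $AD$ are then the gradients of the constraints that are estimated to be active. A step of the method of Coleman and Conn (1982) follows. It uses the matrices

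$$[Y:Z]=[AD:V]^{-T}, \tag{1.3}$$

where $V$ completes $AD$ to a nonsingular matrix.

The LP solver has already factorized such a matrix. Let $N$ index the variables on the boundary of the box and let $V$ have columns $e_j$, $j\in N$. At a nondegenerate solution $[AD:V]$ is the optimal basis matrix. Fletcher and Sainz de la Maza recommend these factors for large sparse problems. However their local theory assumes that $V$ varies smoothly and that $[AD:V]$ is nonsingular in the limit, and their experiments use orthogonal factors. We ask whether the LP can be trusted to choose $V$.

The size of $Z$ measures the quality of the choice. We have $Z^TZ\succeq I$, so the use of $Z$ in place of an orthonormal basis increases the condition number of the reduced Hessian by a factor of at most $\|Z\|_2^2$. Also $Y=(I-ZV^T)(AD)^{+T}$, so that $\|Y\|_2\le(1+\|Z\|_2)\|(AD)^+\|_2$. A good set $N$ always exists, since a basis of maximum volume gives $|Z_{ij}|\le1$ and $\|Z\|_F^2\le n^2$ (e.g. Knuth, 1985). But the LP selects $N$ for optimality, without regard to volume.

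Our answer is in terms of the *perturbed subproblem*

$$\text{minimize}\quad l(\delta)+\xi^T\delta\quad\text{subject to}\quad|\delta_i|\le\rho_i,\quad i=1,\dots,n. \tag{1.4}$$

In Section 2 the factors of (1.2) are shown to be unreliable, and it is shown that neither random costs $\xi_i$ nor random radii $\rho_i$ are a cure when used alone. The main result, in Section 3, is that together they are a cure. For perturbations of a fixed relative size and a suitable distribution, the mean of $\|Z\|_F^2$ is $O(n^2\log n)$ for every $l$, which is within a logarithm of the maximum volume guarantee. A matching lower bound is given. In Section 4 an algorithm based on (1.4) is described, for which the assumptions on $V$ can be proved to hold almost surely at a nondegenerate limit.

Later studies of this class of methods (Chin and Fletcher, 2003; Byrd, Gould, Nocedal and Waltz, 2004, 2005; Oberlin and Wright, 2006) are concerned with the step and the active set that the LP provides. Reduced Hessian codes can repair a bad basis by a separate factorization (Gill, Murray and Saunders, 2005). In LP theory, the worst conditioning over all bases is a parameter of the matrix that can be arbitrarily large (Vavasis and Ye, 1996). Smoothed analysis (Spielman and Teng, 2004; Dunagan, Spielman and Teng, 2011) obtains its bounds by perturbing every element of the matrix, which destroys sparsity. Closest to our model is the work of Bach, Black, Huiberts and Kafer (2025). They observe that simplex codes perturb bounds and costs, and they bound the number of pivots under exponentially distributed bound perturbations and scaling assumptions. We know of no earlier bound on the conditioning of an optimal basis that holds for an arbitrary unperturbed matrix.

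Our proof writes $Z_{ij}^2$ as the Jacobian of an injective map of the plane. Related area estimates for monotone maps are given by Alberti and Ambrosio (1999). Basis determinants occur as volumes of regions of LP data in Gautier, Bardenet and Valko (2017), and their squares occur as products of primal and dual volumes in McDonough (2021).

Some terminology is taken from Fletcher and Sainz de la Maza. A star denotes evaluation at $x^*$, and $x^*$ is a *KT point* if $g^*+A^*\lambda^*=0$ for some $\lambda^*\in\partial h^*=\partial h(c^*)$. The *standard conditions*, which define a nondegenerate solution, are that

- $\lambda^*$ is in the relative interior of $\partial h^*$;
- $A^*D^*$ has full column rank;
- $W^*=\nabla^2(f+\lambda^{*T}c)(x^*)$ is positive definite on the null space $L^*$ of $(A^*D^*)^T$.

In the rest of this section and in Section 3, $l$ may be any proper polyhedral convex function, with the value $+\infty$ allowed. Its domain is a disjoint union of finitely many relatively open polyhedra, called *cells*. On each cell $\partial l$ is a fixed polyhedron. If $L$ is the subspace parallel to the cell, then $L^\perp$ is the subspace parallel to $\partial l$. For (1.2), $L$ is the null space of $(AD)^T$.

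A feasible $\delta$ solves (1.4) if and only if there is a multiplier vector $\nu$ with

$$-(\xi+\nu)\in\partial l(\delta),\qquad \nu_i=0\ \ (i\notin N),\qquad \nu_j\delta_j\ge0\ \ (j\in N), \tag{1.5}$$

where $N=\{j:|\delta_j|=\rho_j\}$. Such a *KT pair* $(\delta,\nu)$ is called *regular* if

- $-(\xi+\nu)$ is in the relative interior of $\partial l(\delta)$;
- $\nu_j\ne0$ for all $j\in N$;
- the coordinate projection $L\to\mathbb R^N$ is bijective, where $L$ belongs to the cell of $\delta$.

The matrix of the inverse of this projection is denoted by $Z$, with columns indexed by $N$. This agrees with (1.3), and it does not require the active constraints to be independent. The rows of $Z$ in $N$ form a unit matrix. The other rows form the *tableau* $T$, and we put $T_{ij}=0$ unless $i\notin N$ and $j\in N$.

We end this section with two lemmas about KT pairs.

**Lemma 1.1.** *Let $-y$ be in the relative interior of $\partial l(\delta)$ and let $-y'\in\partial l(\delta')$. If $(y-y')^T(\delta-\delta')\ge0$, then this product is zero, $\delta'-\delta\in L$ and $y'-y\in L^\perp$, where $L$ belongs to the cell of $\delta$.*

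**Proof.** The subgradient inequalities at $\delta$ and $\delta'$ sum to $(y-y')^T(\delta-\delta')\le0$, so both hold with equality. Hence $-y'\in\partial l(\delta)$, which gives $y'-y\in L^\perp$. The linear function $\gamma\mapsto\gamma^T(\delta'-\delta)$ is at most $l(\delta')-l(\delta)$ on $\partial l(\delta)$, and it takes this value at the relative interior point $-y$. It is therefore constant on $\partial l(\delta)$, which gives $\delta'-\delta\in L$. □

**Lemma 1.2.** *A regular KT pair is the only KT pair of* (1.4). *For almost all $(\xi,\rho_1,\dots,\rho_n)$ for which* (1.4) *is feasible, a regular KT pair exists.*

**Proof.** Let $(\delta,\nu)$ be regular and let $(\delta',\nu')$ be any KT pair. For each $k$,

$$(\nu_k-\nu_k')(\delta_k-\delta_k')=\nu_k(\delta_k-\delta_k')+\nu_k'(\delta_k'-\delta_k), \tag{1.6}$$

and both terms on the right are nonnegative. By Lemma 1.1 they all vanish, so $\delta'-\delta$ is a vector in $L$ that is zero on $N$. Thus $\delta'=\delta$. Then $\nu'-\nu$ is in $L^\perp$ and is supported on $N$, so it is also zero.

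For the second statement take any KT pair. Let $F$ be the cell of $\delta$, let $G$ be the face of $\partial l(\delta)$ that has $-(\xi+\nu)$ in its relative interior, and let $B=\{i:\nu_i=0\}$. A vector $(\pm\rho_j)_{j\in N}$ lies in the projection of the affine hull of $F$ to $\mathbb R^N$. Similarly $-\xi_B$ lies in the projection of the affine hull of $G$ to $\mathbb R^B$. There are finitely many choices of $F$, $G$, $N$, $B$ and the signs, so outside a null set of data both projections are onto. Since $N\cup B$ contains every index,

$$n\le|N|+|B|\le\dim F+\dim G\le n.$$

Equality throughout gives the three conditions for regularity. □

## 2. Worst case properties

We first show what can happen when the factors of (1.2) are used in algorithm (2.11) of Fletcher and Sainz de la Maza. Only the following features of that algorithm are needed. It tries a Coleman–Conn step $d=p+v$, where

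$$p=-ZM^{-1}Z^T(g+A\lambda),\qquad v=-YD^Tc(x+p), \tag{2.1}$$

$\lambda$ is the multiplier estimate and $M$ is the reduced Hessian. If this step increases $\phi$, it is discarded and the next iterate is the better of $x$ and $x+\bar\delta$. We take the radius to be halved, kept or doubled on each iteration, subject to $\rho\le\rho_{\max}$. These factors are the ones used in their experiments.

**Proposition 2.1** (Loss of superlinear convergence). *Let $h(c)=|c|$ and*

$$f(x)=\tfrac12\|x\|_2^2+\tfrac13x_4^3,\qquad c(x)=x_1-x_2+(x_4-x_1)^2+x_1^4x_3,\qquad x\in\mathbb R^4.$$

*The standard conditions hold at $x^*=0$. Let $\rho^{(1)}=\rho_{\max}\le\frac1{10}$ and $x^{(1)}=\frac13\rho^{(1)}(1,1,0,1)^T$. If the LP factors and exact reduced Hessians are used, with one full Coleman–Conn trial per iteration, then every trial is rejected and $\|x^{(k)}\|_\infty\ge2^{-k}\rho^{(1)}/3$ for all $k$.*

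**Proof.** At the origin $\lambda^*=0$, $A^*=(1,-1,0,0)^T$ and $W^*=I$. Let $x=u(1,1,0,1)^T$ with $0<|u|\le\frac1{10}$. Then

$$c=0,\qquad g=(u,u,0,u+u^2)^T,\qquad A=(1,-1,u^4,0)^T.$$

The unique solution of (1.2) is $\bar\delta=-\rho\operatorname{sign}(u)(1,1,0,1)^T$, with $\lambda=0$ and $N=\{1,2,4\}$. Hence $Y=e_3/u^4$.

The Newton step for $f$ is orthogonal to $A$, so it equals $p$. This gives

$$x+p=\frac{u^2}{1+2u}e_4,\qquad v=-\frac{e_3}{(1+2u)^2}.$$

Thus $\phi(x+d)>\frac15>\phi(x)$ and the trial is rejected.

The next iterate is on the same line, on which $\phi=\frac32u^2+\frac13u^3$. Steps change $u$ by at most $\frac1{10}$ and do not increase $\phi$, so $|u|\le\frac1{10}$ is maintained. Finally $u^{(k)}-\rho^{(1)}/3$ is an integer multiple of $2^{-k}\rho^{(1)}$. This gives the lower bound, and in particular $u^{(k)}\ne0$. □

The active set is correct on every iteration of this example, and the only fault is that $[A^*D^*:V]$ is singular. One might expect any random perturbation to remove such behaviour. The next two examples, which use the folding idea of Klee and Minty (1972), show that exponential ill conditioning survives large perturbations of either kind. Both use the observation that a finite backward recurrence

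$$s_k=4^{-k}\pm\tfrac32s_{k+1},\qquad s_{m+1}=0, \tag{2.2}$$

has $|s_k-4^{-k}|\le\frac35\,4^{-k}$ for $k\le m$, whatever the signs. In particular $0<s_k<1$.

**Proposition 2.2** (Perturbing only the costs). *For $n=3m$ there is a function $l(\delta)=g^T\delta+2\|A^T\delta\|_1$, with $\|g\|_\infty=4$ and $A$ of condition number less than $3$, that has the following property. If all $\rho_i=1$, then for almost every $\xi$ with $\|\xi\|_\infty\le\frac13$, problem* (1.4) *has a regular KT pair with $\|Z\|_2\ge(3/2)^m$.*

**Proof.** Call the variables $a_k,b_k,d_k$ for $k=1,\dots,m$, and give them costs $1,1,4$ respectively. Let the $k$th component of $A^T\delta$ be

$$a_k+b_k+\tfrac32(b_{k+1}-a_{k+1})-(2-4^{-k})d_k,$$

with $a_{m+1}=b_{m+1}=0$. The rows for the $d_k$ show that the singular values of $A$ are at least $\frac74$. They are at most $(\|A\|_1\|A\|_\infty)^{1/2}<4.2$.

Let $a_k',b_k'\in[\frac23,\frac43]$ be the perturbed costs of $a_k,b_k$. Define multipliers by $\lambda_0=0$ and

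$$\lambda_k=\max(\tfrac32\lambda_{k-1}-a_k',\ -\tfrac32\lambda_{k-1}-b_k').$$

By induction $|\lambda_k|\le\frac43<2$. In the vector $g+\xi+A\lambda$, the component for $d_k$ is positive. Of the components for $a_k$ and $b_k$, one is zero and, for almost every $\xi$, the other is positive.

Set each variable with a positive component to $-1$, and write the remaining variable of index $k$ as $-1+s_k$. Then $A^T\delta=0$ becomes (2.2), so these remaining variables are strictly within their bounds. They are determined from the others by back substitution, so the pair is regular. A unit change in $d_m$ changes the remaining variable of index $1$ by $\pm(2-4^{-m})(3/2)^{m-1}$, and this is an element of $Z$. □

**Proposition 2.3** (Perturbing only the bounds). *For $n\ge2$ there is an $l_1$ penalty function $l$ of linear inequalities that has the following property. If $\xi=0$, then for almost all radii in $[\frac12,1]^n$, problem* (1.4) *has a regular KT pair with $\|Z\|_2\ge\frac12(3/2)^{n-2}$.*

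**Proof.** Put $\alpha_2=\frac12$ and $\alpha_k=\frac32$ for $k\ge3$, and let

$$l(\delta)=\sum_{k=1}^n4^{-k}\delta_k+\sum_{k=2}^n\sum_{\pm}\max(0,\ \pm\alpha_k\delta_{k-1}-\tfrac13-\delta_k).$$

Take $\delta_1=-\rho_1$ and $\delta_k=\alpha_k|\delta_{k-1}|-\frac13$. Then $\delta_k\in[-\frac13,\frac16]$ for $k\ge2$, so $N=\{1\}$. For all but finitely many $\rho_1$, no $\delta_k$ is zero, and exactly one inequality of each pair is active.

The multipliers $\lambda_2,\dots,\lambda_n$ of these inequalities obey (2.2) and so lie in $(0,1)$. Also $-\nu_1=\frac14-\frac12\lambda_2>0$. The pair is therefore regular, and the last element of the single column of $Z$ is $\pm\alpha_2\cdots\alpha_n$. □

In each example the same active set admits a matrix $Z$ with elements of modulus at most $2$. It is obtained by eliminating the $d_k$ in the first case, and by taking $N=\{n\}$ in the second.

## 3. Mean square properties

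Now both perturbations are made. Fix $\sigma>0$ and $\eta\in(0,1)$, and put $t_0=(1-\eta)\rho$. The data of (1.4) are called *admissible* if $|\xi_i|\le\sigma$ and $t_0\le\rho_i\le\rho$ for all $i$. All $2n$ quantities are chosen independently. The $\xi_i$ are uniform on $[-\sigma,\sigma]$, and the $\rho_i$ have the density

$$q(t)=\frac{\alpha}{n}\exp(\alpha(t-t_0)),\quad t_0\le t\le\rho,\qquad\alpha=\frac{\ln(n+1)}{\eta\rho}. \tag{3.1}$$

**Theorem 3.1** (Conditioning of the optimal basis). *Let $l$ be a proper polyhedral convex function. Suppose that for all admissible data* (1.4) *is feasible and its KT pairs satisfy $\|\nu\|_1\le\Pi$. Then almost surely there is a regular KT pair, and for each $i$*

$$\mathbb E\sum_jT_{ij}^2\le\frac{2\Pi\ln(n+1)}{\eta\sigma}. \tag{3.2}$$

**Proof.** The first statement is Lemma 1.2. Fix $i$ and $j\ne i$, and fix all the data except $s=\xi_i$ and $t=\rho_j$. Let $R$ be the set of $(s,t)\in(-\sigma,\sigma)\times(t_0,\rho)$ for which there is a regular pair with $T_{ij}\ne0$. On $R$ define

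$$\Phi(s,t)=(u,w)=(\delta_i,|\nu_j|)\in[-\rho,\rho]\times[0,\Pi].$$

First we find the Jacobian of $\Phi$. Let $(s,t)$ change by a small amount $(ds,dt)$. Add $\operatorname{sign}(\delta_j)\,dt$ times column $j$ of $Z$ to $\delta$, and add $-Z_{ik}\,ds$ to $\nu_k$ for each $k\in N$. Then $\delta$ moves parallel to $L$ and $\xi+\nu$ moves parallel to $L^\perp$, so the result is a regular pair with the same cell and the same $N$. Hence $R$ is open, $\Phi$ is locally affine, and

$$du=\pm T_{ij}\,dt,\qquad dw=\pm T_{ij}\,ds,\qquad|\det\nabla\Phi|=T_{ij}^2. \tag{3.3}$$

Next we show that $\Phi$ is injective. Let $\Phi(s,t)=\Phi(s',t')$, use primes for the second solution, and put $y=\xi+\nu$. Consider the terms $(y_k-y_k')(\delta_k-\delta_k')$.

- For $k\ne i,j$ the term is nonnegative by (1.6).
- For $k=i$ it is zero, because $\delta_i=\delta_i'$.
- For $k=j$ it is $w(\operatorname{sign}\delta_j-\operatorname{sign}\delta_j')(\delta_j-\delta_j')\ge0$.

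By Lemma 1.1 every term vanishes, $\delta'-\delta\in L$ and $y'-y\in L^\perp$. From (1.6), $\delta'-\delta$ is zero on $N\setminus\{j\}$, so it is a multiple of column $j$ of $Z$. Its $i$th component is zero and $Z_{ij}\ne0$. Thus $\delta'=\delta$, which gives $t'=t$, $N'=N$ and $\nu_j'=\nu_j$. The inner product of $y'-y$ with column $j$ of $Z$ is now $Z_{ij}(s'-s)$. This is zero, so $s'=s$.

Write $t(u,w)$ for the second component of $\Phi^{-1}$. By (3.3), the mean of $T_{ij}^2$ over $s$ and $t$ is

$$\frac1{2\sigma}\iint_RT_{ij}^2\,q(t)\,ds\,dt=\frac1{2\sigma}\iint_{\Phi(R)}q(t(u,w))\,dw\,du. \tag{3.4}$$

To sum these integrals over $j$ without losing a factor $n$, we introduce for each $u$ the function

$$\psi_u(\rho_1,\dots,\rho_n)=\min\Big\{l(\delta)+\sum_{k\ne i}\xi_k\delta_k+\sigma|\delta_i-u|\ :\ |\delta_k|\le\rho_k\text{ for all }k\Big\}. \tag{3.5}$$

It does not depend on $j$ or $\xi_i$, and it is finite and convex on the cube of admissible radii. The optimality conditions for (3.5) are (1.5), with $\xi_i$ replaced by a subgradient of $\sigma|\cdot-u|$ at $\delta_i$. This subgradient is an admissible cost, so the multipliers of (3.5) satisfy $\|\nu\|_1\le\Pi$. For any such multipliers the vector $(-|\nu_k|)_k$ is a subgradient of $\psi_u$. Hence, for almost all radii,

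$$m_k(u):=-\frac{\partial\psi_u}{\partial\rho_k}\ge0,\qquad\sum_km_k(u)\le\Pi. \tag{3.6}$$

If $(u,w)=\Phi(s,t)$, then the KT pair at $(s,t)$ is also a KT pair of (3.5), since $\delta_i=u$ and $|s|\le\sigma$. So $-w$ is a subgradient of $\psi_u$ with respect to $\rho_j$ at $t$. Let $m_j(u;\tau)$ be the value of $m_j(u)$ at $\rho_j=\tau$. By convexity,

$$t(u,w)>\tau\quad\text{implies}\quad w\le m_j(u;\tau).$$

The density (3.1) satisfies $q(t)=\alpha/n+\alpha\int_{t_0}^tq(\tau)\,d\tau$. Substituting this and exchanging the integrals over $w$ and $\tau$, we bound the inner integral in (3.4) by

$$\frac{\alpha\Pi}{n}+\alpha\int_{t_0}^{\rho}q(\tau)\,m_j(u;\tau)\,d\tau.$$

Averaging over the remaining data gives

$$\mathbb E\,T_{ij}^2\le\frac{\alpha}{2\sigma}\int_{-\rho}^{\rho}\Big(\frac\Pi n+\mathbb E\,m_j(u)\Big)du.$$

By (3.6) the sum over $j\ne i$ is at most $2\alpha\rho\Pi/\sigma$, which is (3.2). □

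For the trust region subproblem, $\Pi$ can be expressed in terms of the linearized reduction

$$\Delta l=l(0)-\min_{\|\delta\|_\infty\le\rho}l(\delta).$$

**Corollary 3.1.** *Let $l(0)$ be finite. For all admissible data the KT pairs of* (1.4) *satisfy*

$$l(0)-l(\delta)\ge(1-\eta)\Delta l-2n\sigma\rho,\qquad\|\nu\|_1\le\frac{\Delta l/\rho+n\sigma}{1-\eta}. \tag{3.7}$$

*With the distributions above,*

$$\mathbb E\|Z\|_F^2\le n+\frac{2n\ln(n+1)}{\eta(1-\eta)}\Big(n+\frac{\Delta l}{\sigma\rho}\Big). \tag{3.8}$$

*In particular, let $\Delta l>0$ and $\sigma=\varepsilon\Delta l/(n\rho)$, with $0<\varepsilon\le1$ and $\eta\le\frac12$. Then $l(0)-l(\delta)\ge(1-\eta-2\varepsilon)\Delta l$ and*

$$\mathbb E\|Z\|_F^2\le n+\frac{8n^2\ln(n+1)}{\varepsilon\eta}. \tag{3.9}$$

**Proof.** If $\delta^0$ attains $\Delta l$, then $(1-\eta)\delta^0$ is feasible in (1.4). Convexity and the bound $n\sigma\rho$ on the linear term give the first part of (3.7). The subgradient inequality $l(0)\ge l(\delta)+(\xi+\nu)^T\delta$ gives

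$$(1-\eta)\rho\|\nu\|_1\le\nu^T\delta\le\Delta l+n\sigma\rho,$$

which is the second part. Now use $\|Z\|_F^2=|N|+\|T\|_F^2$ and Theorem 3.1. □

The theorem also applies outside nonlinear programming. No interior point is needed if the bounds are perturbed outwards.

**Corollary 3.2.** *Consider a feasible LP*

$$\text{minimize}\quad g^T\delta\quad\text{subject to}\quad C\delta=b,\quad\|\delta\|_\infty\le1,$$

*where $C$ is any matrix of full row rank. Let $0<\tau\le\frac12$. Perturb the costs as above, and replace the bounds by independent radii with density* (3.1) *on $[1+\tau,1+2\tau]$. Then almost surely the optimal basis $C_B$ is unique, and*

$$\mathbb E\|C_B^{-1}C_N\|_F^2\le\frac{12\,n\ln(n+1)}{\tau^2}\Big(n+\frac{\|g\|_1}{\sigma}\Big).$$

**Proof.** Let $l(\delta)=g^T\delta$ where $C\delta=b$, and $l=+\infty$ elsewhere. Then the tableau is $-C_B^{-1}C_N$. If $\delta^0$ is feasible in the original LP, then

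$$\tau\|\nu\|_1\le\nu^T(\delta-\delta^0)=(g+\xi)^T(\delta^0-\delta)\le3(\|g\|_1+n\sigma).$$

Apply Theorem 3.1 with $\eta=\tau/(1+2\tau)\ge\tau/2$. □

The next theorem shows that (3.9) has the right order in all three parameters, including the logarithm, and that the density (3.1) is optimal to within a constant factor.

**Theorem 3.2** (Sharpness). *Let $n\ge4$, $0<\varepsilon\le1$ and $0<\eta\le\frac12$. Choose the data as before, except that the $\rho_i$ have an arbitrary common density $q$ on $[t_0,\rho]$. Then there is a finite polyhedral convex function $l$ with $\sigma=\varepsilon\Delta l/(n\rho)$ and*

$$\mathbb E\|Z\|_F^2\ge\frac{n^2\ln\lfloor n/2\rfloor}{44\,\varepsilon\eta}.$$

**Proof.** Scale so that $\rho=1$. Put $n'=\lfloor n/2\rfloor$ and let $F$ be the distribution function of $q$. The integral of $q/F$ over the part of $[t_0,1]$ where $F\ge1/n'$ equals $\ln n'$. This part therefore contains a Lebesgue point $s_0$ of $q$ at which $q/F\ge(\ln n')/\eta$.

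Let $m=\lfloor1/F(s_0)\rfloor$, so that $1\le m\le n'$, and let $s=\min_{j\le m}\rho_j$. The density of $s$ has a Lebesgue point at $s_0$, with value

$$p_0=mq(s_0)(1-F(s_0))^{m-1}\ge\frac{\ln n'}{2e\eta}. \tag{3.10}$$

For a small $\tau>0$ define

$$l(\delta)=K\Big(-2\delta_1+\max\Big(0,\ \delta_1-s_0-\tau\sum_{k>m}\delta_k\Big)\Big)$$

on the subspace $\delta_1=\dots=\delta_m$. Then $\Delta l/K\in[1,2]$. We choose $K$ to make $\Delta l=n\sigma/\varepsilon$, so that

$$m\sigma\le\frac{n\sigma}{2\varepsilon}\le K\le\frac{n\sigma}{\varepsilon}.$$

The multipliers of the equations $\delta_j=\delta_1$ in (1.4) have modulus at most $2K+m\sigma\le3K$. These equations can therefore be replaced by penalty terms $4K|\delta_j-\delta_1|$, which makes $l$ finite without changing $\Delta l$, the solutions or $Z$.

Almost surely the perturbed objective decreases strictly in the common value of $\delta_1,\dots,\delta_m$, so this value is $s$. Fix $i>m$ and suppose that $0<\xi_i<\tau K$. For small $\tau$ this has probability $\tau K/(2\sigma)$. Set

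$$\delta_k=-\rho_k\operatorname{sign}(\xi_k-\xi_i)\quad(k>m,\ k\ne i),\qquad\delta_i=\frac{s-s_0}{\tau}-\sum_{k>m,\,k\ne i}\delta_k.$$

If $|\delta_i|<\rho_i$, this is the solution, the max term having multiplier $\xi_i/\tau\in(0,K)$. Row $i$ of $Z$ then contains the element $1/\tau$.

The condition $|\delta_i|<\rho_i$ says that $s$ lies in an interval of length $2\tau\rho_i\ge\tau$ within distance $n\tau$ of $s_0$. This interval is determined by data that are independent of $s$, so the condition has probability at least $\tau(p_0-o(1))$ as $\tau\to0$. There are at least $n/2$ choices of $i$, and hence

$$\mathbb E\|Z\|_F^2\ge\frac n2\cdot\frac{K}{2\sigma}\,(p_0-o(1))\ge\frac{n^2}{8\varepsilon}(p_0-o(1)).$$

The result follows from (3.10) and $16e<44$. □

## 4. Global and local properties

In this section the perturbed subproblem replaces (1.2) in a method for (1.1). The cost perturbation is made proportional to the radius, so $\Delta l$ need not be known and only one LP is solved per iteration. A vector $\zeta$ uniform on $[-1,1]^n$, and numbers $\omega_i$ having density (3.1) with $\rho=1$, are drawn independently, once, at the start. For a fixed $\beta>0$ the subproblem has the data

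$$\xi=\beta\rho\zeta,\qquad\rho_i=\rho\omega_i. \tag{4.1}$$

We take $\bar\delta$ to be an extreme point of its solution set, so that $[AD:V]$ has rank $n$. A fixed matrix $D$ is used for each of the finitely many sets $\partial h(\bar c)$. Each such set is the face of the polytope $\partial h(0)$ on which $\lambda^T\bar c$ attains its maximum $h(\bar c)$. In particular $D^T\bar c=0$.

If $[AD:V]$ is square, define

$$\hat\lambda=\lambda-DY^T(g+A\lambda),\qquad M=Z^T\nabla^2(f+\hat\lambda^Tc)Z.$$

The vector $\hat\lambda$ is the same for every $\lambda\in\partial h(\bar c)$. If $M$ is also nonsingular, the step $d$ is defined by (2.1).

Near a solution the perturbed step need not reduce $l$, so it cannot supply the acceptance test of Fletcher and Sainz de la Maza. We use instead the residual

$$\kappa=\|g+A\hat\lambda\|+\|D^Tc\|+(h(c)-\hat\lambda^Tc)$$

if $\hat\lambda\in\partial h(\bar c)$, and put $\kappa=\infty$ otherwise. It is combined with a test for a reduction of order $\rho^2$, as is common in derivative-free methods (Conn, Scheinberg and Vicente, 2009).

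Let $\theta>0$ and $0<\rho^{(1)}\le\rho_{\max}$. An iteration takes $(x,\rho)$ to $(x^+,\rho^+)$ as follows.

(i) Solve (1.4) with the data (4.1), giving $\bar\delta$, $D$ and $V$.

(iia) **If** $d$ is defined and $\phi(x)-\phi(x+d)\ge\theta\min(\kappa^3,\rho^2)$, **then** set $x^+=x+d$ and go to (iii).

(iib) **If** $\phi(x)-\phi(x+\bar\delta)\ge\theta\rho^2$, **then** set $x^+=x+\bar\delta$ and go to (iii).

(iic) Otherwise the iteration *fails*: set $x^+=x$ and $\rho^+=\rho/2$, and omit (iii).

(iii) **If** $\phi(x)-\phi(x^+)\ge\theta\rho^2$, **then** choose $\rho^+\in[\rho,\rho_{\max}]$, **else** set $\rho^+=\rho$.

**Theorem 4.1** (Global convergence). *For every outcome of the draw, if the sequence $\{x^{(k)}\}$ is bounded then it has an accumulation point that is a KT point.*

**Proof.** On bounded sets $\phi(x+\bar\delta)=l(\bar\delta)+O(\rho^2)$. By (3.7) with $\sigma=\beta\rho$, it follows that

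$$\Delta l=O(\rho^2)\quad\text{on failing iterations}. \tag{4.2}$$

Suppose that $\inf\rho^{(k)}=0$. Then there is a subsequence of failing iterations with $\rho\to0$. Let $\chi(x)$ be the linearized reduction for unit radius. This function is continuous and vanishes exactly at KT points. By convexity $\chi\le\Delta l/\rho$ for $\rho\le1$, so (4.2) gives the result.

Suppose instead that $\inf\rho^{(k)}>0$. Only finitely many iterations can reduce $\phi$ by at least $\theta\rho^2$. So $\rho$ is increased finitely often, and hence it is halved finitely often. Since the reductions in $\phi$ tend to zero,

$$\rho\text{ is ultimately constant},\quad d\text{ is ultimately always accepted},\quad\kappa\to0. \tag{4.3}$$

Any accumulation point of $(x,\hat\lambda)$ then satisfies $\lambda\in\partial h(0)$, $\lambda^Tc=h(c)$ and $g+A\lambda=0$. These are the KT conditions. □

Now let the standard conditions hold at $x^*$. Write $z=x-x^*$ and $\mu=\|D^{*T}c(x)\|$, and note that $\mu=O(\|z\|)$. Let $a\sim b$ mean that $a$ lies between two positive multiples of $b$. For $c$ near $c^*$ we have $h(c)=\max_{\lambda\in\partial h^*}\lambda^Tc$. Since $\lambda^*$ is a relative interior point,

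$$h(c)-\lambda^{*T}c\sim\|D^{*T}c\|. \tag{4.4}$$

The function $f+\lambda^{*T}c$ differs from $\phi^*$ by $\frac12z^TW^*z+o(\|z\|^2)$, and the distance from $z$ to $L^*$ is $O(\mu+\|z\|^2)$. Hence, near $x^*$,

$$\phi(x)-\phi^*\sim\mu+\|z\|^2. \tag{4.5}$$

The following lemma adapts Theorem 3.1 of Fletcher and Sainz de la Maza to the test (iia).

**Lemma 4.1.** *Consider a subsequence on which $x\to x^*$, $\partial h(\bar c)=\partial h^*$, and $V$ is fixed with $[A^*D^*:V]$ nonsingular. Then ultimately $d$ is defined and accepted, and at the new point*

$$\|z^+\|=O(\mu)+o(\|z\|),\qquad\mu^+=o(\mu+\|z\|^2). \tag{4.6}$$

**Proof.** The matrices $Y$ and $Z$ converge, and

$$\hat\lambda=\lambda^*-D^*Y^T(g+A\lambda^*)=\lambda^*+O(\|z\|).$$

So ultimately $\hat\lambda\in\partial h^*$ and $\kappa=O(\|z\|)$, and $M$ tends to the positive definite matrix $Z^{*T}W^*Z^*$.

By (1.3) and Taylor series,

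$$z=ZV^Tz+YD^{*T}A^Tz=ZV^Tz+O(\mu+\|z\|^2),\qquad Z^T(g+A\hat\lambda)=Z^TW^*z+o(\|z\|).$$

Hence $z+p=O(\mu)+o(\|z\|)$. Because $D^{*T}A^Tp=0$, both $D^{*T}c(x+p)$ and $v$ are $O(\mu+\|z\|^2)$. Because $D^{*T}A^Tv=-D^{*T}c(x+p)$, we have $\mu^+=O(\|z\|\,\|v\|)$. This proves (4.6).

By (4.5) and (4.6), $\phi(x+d)-\phi^*=o(\phi(x)-\phi^*)$. The reduction in $\phi$ is therefore at least a fixed multiple of $\|z\|^2$, which is ultimately at least $\theta\kappa^3$. □

The basis that is finally chosen is that of the *limiting problem*

$$\text{minimize}\quad\zeta^Tu\quad\text{subject to}\quad u\in L^*,\quad|u_i|\le\omega_i,\quad i=1,\dots,n. \tag{4.7}$$

**Theorem 4.2** (Convergence of the basis). *Let the standard conditions hold at $x^*$. Almost surely* (4.7) *has a regular KT pair, and its matrices $V^*$ and $Z^*$ are such that $[A^*D^*:V^*]$ is nonsingular and*

$$\mathbb E\|Z^*\|_F^2\le n+\frac{2n^2\ln(n+1)}{\eta(1-\eta)}. \tag{4.8}$$

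*Moreover, almost surely every run with $x^{(k)}\to x^*$ has the following properties. For all large $k$ the radius is constant, $D^{(k)}=D^*$, $V^{(k)}=V^*$, and the Coleman–Conn step is accepted. Also*

$$\|x^{(k+2)}-x^*\|=o(\|x^{(k)}-x^*\|).$$

**Proof.** The first statement follows from Lemma 1.2 and (3.8), applied to the indicator function of $L^*$, for which $\Delta l=0$. Almost surely it is also true that

$$u\in L^*\text{ and }|u_j|=\omega_j\ (j\in N)\quad\text{imply that}\quad L^*\to\mathbb R^N\text{ is onto}, \tag{4.9}$$

since otherwise $\omega$ lies in one of finitely many proper subspaces. Fix a draw for which (4.9) holds and (4.7) has a regular pair.

First we show that $\inf\rho^{(k)}>0$. If not, take a subsequence of failing iterations with $\rho\to0$. By (4.2) and (3.7), $\nu\to0$. So the LP multiplier $\lambda\in\partial h(\bar c)$ satisfies $g+A\lambda=-\xi-\nu\to0$. Since $\bar c\to c^*$, the set $\partial h(\bar c)$ is ultimately a face of $\partial h^*$. The full rank of $A^*D^*$ gives $\lambda\to\lambda^*$. The face thus contains a relative interior point of $\partial h^*$, and so it equals $\partial h^*$.

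Let $v_0$ be the shortest solution of $D^{*T}(c+A^Tv_0)=0$, so that $v_0=O(\mu)$. By (4.4),

$$l(0)-l(v_0)=h(c)-\lambda^{*T}c-(g+A\lambda^*)^Tv_0\sim\mu.$$

Shortening $v_0$ to fit in the box shows that $\Delta l$ is at least a fixed multiple of $\min(\mu,\rho)$. With (4.2) this gives $\mu=O(\rho^2)$.

Pass to a thinner subsequence on which $N$ is fixed and $\bar\delta/\rho\to u$. Dividing $D^{*T}(c+A^T\bar\delta)=0$ by $\rho$ shows that $u\in L^*$. By (4.9) the projection $L^*\to\mathbb R^N$ is onto. Since $[AD^*:V]$ has rank $n$, we also have $|N|\ge\dim L^*$. Thus $[A^*D^*:V]$ is square and nonsingular, and Lemma 4.1 contradicts the failure of these iterations.

It follows that (4.3) holds. Let $S$ be a set $\partial h(\bar c)$ that occurs infinitely often, with basis $D$. Because $\kappa\to0$, the set $S$ contains a KT multiplier at $x^*$, which must be $\lambda^*$. A face of $\partial h(0)$ that contains a relative interior point of $\partial h^*$ contains $\partial h^*$. Also $\kappa\to0$ gives $D^Tc^*=0$, so $\lambda^Tc^*=\lambda^{*T}c^*=h(c^*)$ throughout $S$. Hence $S=\partial h^*$, and $D^{(k)}=D^*$ for all large $k$.

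For these $k$ the KT conditions show that $\bar\delta/\rho$ solves

$$\text{minimize}\quad\Big(\zeta+\frac{g+A\lambda^*}{\beta\rho}\Big)^Tu\quad\text{subject to}\quad D^{*T}A^Tu=-\frac{D^{*T}c}{\rho},\quad|u_i|\le\omega_i.$$

Since $\rho$ is constant, the data of this LP converge to those of (4.7). The basic solution and multipliers associated with the optimal basis of (4.7) depend continuously on the data, so they form a regular pair for all large $k$. By Lemma 1.2 they give the only solution, and therefore $V^{(k)}=V^*$.

Lemma 4.1 now applies to the whole sequence. By (4.6), $\|z^{(k+1)}\|=O(\|z^{(k)}\|)$ and $\mu^{(k+1)}=o(\|z^{(k)}\|)$. A second use of (4.6) gives $\|z^{(k+2)}\|=o(\|z^{(k)}\|)$. □

## 5. Conclusions

The suggestion of Fletcher and Sainz de la Maza to reuse the LP factors can fail for the subproblem (1.2), but it can be justified when the costs and bounds are both perturbed. The change leaves the size and sparsity of the LP as they are. Under the conditions of Theorem 4.2 the same variables are ultimately eliminated on every iteration, so the reduced Hessian is formed in fixed coordinates.

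The results have some limits. Theorem 3.1 concerns a function $l$ that is independent of the perturbations. In the algorithm it therefore bounds the limiting basis for each given solution, but not the intermediate bases. A fresh draw on every iteration would make (3.8) apply to all of them, and Theorem 4.1 would remain true, but the basis need not then settle. The lower bound of Theorem 3.2 comes from rare events, and it is left open whether the median of $\|Z\|_F^2$ has a smaller worst case order. The local analysis uses exact reduced Hessians and does not cover quasi-Newton updates. No numerical experiments have been made, and practical values of $\beta$ and $\eta$ remain to be found.
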